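# Warm Start Marginal Likelihood Optimisation with Square-Root Many Probe Vectors

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The predictions of a Gaussian process (Rasmussen and Williams, 2006) depend on hyperparameters, which are commonly fitted by maximising the marginal likelihood. With $n$ training examples and $n$ large, iterative methods estimate the gradient of this objective from linear solves against $s$ random probe vectors (Anitescu et al., 2012; Gardner et al., 2018). Lin et al. (2024a) accelerate these solves with warm starts, which require the probe vectors to stay fixed throughout optimisation. Fixed probes displace the optimum, and the question is how large $s$ must be for the loss in log marginal likelihood to be at most $\gamma$. The interesting range is $s\ll n$, because $n$ solves against the coordinate vectors give the exact gradient.

Existing bounds on this loss do not reach that range in general. Lin et al. (2024a) assume that the estimated gradient is a conservative field and take $s$ exponential in $n$. Lin et al. (2024b) refine the argument with sub-Gaussian concentration. Both proofs need the sample covariance of the probes to approximate the identity in operator norm, which is impossible for $s<n$. For a related log-determinant estimator with $d$ hyperparameters, the bounds of Saibaba and Ipsen (2025) give $s$ of order $nd\log(n/\gamma)/\gamma^2$ in the worst case, and Buser et al. (2026) also account for Lanczos error. Stein et al. (2013) compare probe noise with the sampling noise of the data, an idea which we also use. Their result concerns the efficiency of the estimating equations at the true parameter of a correct Gaussian model, and does not bound the loss at a global optimum.

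In this work, we show that about $\sqrt n$ probe vectors suffice whenever the targets carry independent noise (Theorem 1). The model may be wrong, the noise may be discrete or heavy-tailed, the marginal likelihood may be flat or multimodal, and the estimated gradient need not be conservative. For arbitrary fixed targets, we remove the conservative field assumption and reduce the requirement to order $nd/\gamma^2$ (Theorem 2). Finally, we prove lower bounds which show that neither dependence on $n$ can be improved, apart from a logarithm for non-Gaussian noise (Theorem 3).

## 2 Marginal Likelihood Optimisation with Fixed Probe Vectors

Let $y\in\mathbb R^n$ be the targets and $\theta\in\Theta\subset\mathbb R^d$ the hyperparameters, with $d\le n$. Write $H_\theta=K_\theta+\sigma^2I$ for the regularised kernel matrix and $P_\theta=H_\theta^{-1}$. Up to a constant, the log marginal likelihood is
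$$
\mathcal L(\theta)=-\tfrac12y^{\mathsf T}P_\theta y-\tfrac12\log\det H_\theta ,
$$
and $\theta^*$ denotes a maximiser over $\Theta$. The probe vectors $z_1,\dots,z_s$ are independent of each other and of $y$, and are either all standard Gaussian or all Rademacher.

### 2.1 The Optimum Implied by Fixed Probe Vectors

**Gradient Estimator.** For a direction $v$, let $\Omega_\theta(v)=P_\theta\,\partial_vH_\theta$. Replacing $\operatorname{tr}\Omega_\theta(v)$ in the gradient by the estimator of Hutchinson (1990) gives the field $\tilde g$ with
$$
\tilde g(\theta)^{\mathsf T}v=\nabla\mathcal L(\theta)^{\mathsf T}v-\tfrac12\mathcal E(\Omega_\theta(v)),\qquad
\mathcal E(A)=\frac1s\sum_{j=1}^sz_j^{\mathsf T}Az_j-\operatorname{tr}A. \tag{1}
$$
This field is usually not conservative. For twice continuously differentiable $H_\theta$,
$$
\partial_v\Omega(e)-\partial_e\Omega(v)=\Omega(e)\Omega(v)-\Omega(v)\Omega(e). \tag{2}
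$$
Let $e$ be the direction of the noise variance, so that $\Omega(e)=P$. In an eigenbasis of $P$ with eigenvalues $p_i$, the symmetric part of (2) has entries $\frac12(p_i-p_j)^2(\partial_vH)_{ij}$. Hence, if the noise is learned and some $\partial_vH$ fails to commute with $H$ at an interior point, Gaussian probes almost surely produce non-zero curl.

**Implied Optimum.** We therefore need a definition of the optimum which does not require a potential. The improvement predicted by $\tilde g$ for a straight move from $\theta$ to $\theta'$ is
$$
D(\theta,\theta')=\int_0^1\tilde g(\theta+t(\theta'-\theta))^{\mathsf T}(\theta'-\theta)\,dt .
$$
Borrowing the minimax rule from voting theory (Kramer, 1977), we choose a point from which the least improvement is predicted, and measure its loss:
$$
\tilde\theta^*\in\arg\min_{\theta\in\Theta}\max_{\theta'\in\Theta}D(\theta,\theta'),\qquad \mathcal R=\mathcal L(\theta^*)-\mathcal L(\tilde\theta^*). \tag{3}
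$$
Ties may be broken in any measurable way. If $\tilde g=\nabla\tilde{\mathcal L}$, then $D(\theta,\theta')=\tilde{\mathcal L}(\theta')-\tilde{\mathcal L}(\theta)$. In that case (3) selects exactly the maximisers of $\tilde{\mathcal L}$, which are the points studied by Lin et al. (2024a).

**Log-Determinant Estimator.** We also treat the alternative in which $\tilde\theta^*$ maximises
$$
\tilde{\mathcal L}_{\log}(\theta)=-\tfrac12y^{\mathsf T}P_\theta y-\frac1{2s}\sum_{j=1}^sz_j^{\mathsf T}\log(H_\theta)z_j , \tag{4}
$$
as in Dong et al. (2017), Chung et al. (2024) and Saibaba and Ipsen (2025).

## 3 Warm Starts with Few Probe Vectors

We use the following assumptions, with parameters $\lambda\ge1$ and $\tau\in(0,1]$.

**(A1) Boundedness.** The domain $\Theta$ is compact and convex, with diameter at most one in some norm $\|\cdot\|$. The positive-definite matrix $H_\theta$ is continuously differentiable near $\Theta$, and $\|P_\theta\|_{\rm op}\le\lambda$ and $\|\Omega_\theta(v)\|_{\rm op}\le\lambda\|v\|$ on $\Theta$.

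After rescaling the norm, this follows from the eigenvalue bounds assumed in the appendix of Lin et al. (2024a).

**(A2) Bounded distortion.** For all $\theta,\theta',\xi\in\Theta$, we have $\|\Omega_\xi(\theta-\theta')\|_F\le\lambda\|P_\theta-P_{\theta'}\|_F$.

If $\|H_\theta\|_{\rm op}\le\lambda$, then $\|H_\theta-H_{\theta'}\|_F\le\lambda^2\|P_\theta-P_{\theta'}\|_F$. After enlarging $\lambda$, (A2) then holds whenever $H_\theta$ is affine in $\theta$, and whenever $\|H_\theta-H_{\theta'}\|_F\gtrsim\sqrt n\,\|\theta-\theta'\|$.

An example of the second kind is the Matérn-3/2 kernel on a unit-spaced grid with at least three points per side, with length, signal and noise scales in a fixed compact box of positive values. Exponential decay bounds the absolute row sums of $H_\theta$ and its derivatives. The entries at lags zero, one and two along each axis each occur at least $n/3$ times, and together they determine $\theta$ through a Lipschitz map. Thus $\lambda$ is independent of $n$.

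**(A3) Independent noise.** The targets are $y=f+\epsilon$, where $f$ is any fixed or random vector with $\mathbb E\|f\|_2^2\le\lambda n$. The $\epsilon_i$ are independent of each other and of $f$, with $\mathbb E\epsilon_i^2\le\lambda$ and
$$
\mathbb P\big[\min(|\epsilon_i-a|,|\epsilon_i-b|)\ge\tau\big]\ge\tau\qquad\text{for all }a,b\in\mathbb R.
$$

Every distribution with finite variance and at least three support points qualifies for some $\lambda$ and $\tau$. The $\epsilon_i$ need not be identically distributed, and no relation between $y$ and the kernel is assumed.

Throughout, $\Lambda=d\log(3n^2)$, and $C,c>0$ denote constants which depend only on $\lambda$ and $\tau$.

**Theorem 1.** *Under (A1)–(A3), for every $s\ge1$,*
$$
\mathbb E\mathcal R\le C\left(\frac{\sqrt{nd}}{s}+\Big(\Lambda\,\frac{\sqrt{nd}}{s}\Big)^{1/2}\right), \tag{5}
$$
*where the expectation is over targets and probe vectors. In particular, with probability at least $1-\delta$,*
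$$
\mathcal L(\tilde\theta^*)\ge\mathcal L(\theta^*)-\gamma\qquad\text{if}\qquad s\ge C\,\frac{\sqrt{nd}}{\gamma\delta}\max\Big(1,\frac{\Lambda}{\gamma\delta}\Big). \tag{6}
$$
*If the $\epsilon_i$ are centred Gaussian and $s\le n$, then*
$$
\mathbb E\mathcal R\le C\Big(\frac{\sqrt{nd}}{s}+\frac{\Lambda}{\sqrt s}\Big). \tag{7}
$$
*The same bounds hold for the estimator (4), with (A2) replaced by $\|H_\theta\|_{\rm op}\le\lambda$.*

Informally, consider two competing hyperparameter settings. The probes perturb the difference of their log marginal likelihoods by about $\sqrt{n/s}$, which is the error that uniform convergence arguments charge. However, the noise spreads the true difference over a range of about $\sqrt n$. The wrong setting therefore wins with probability about $1/\sqrt s$, and the expected loss is about $\sqrt n/s$.

Without assumptions on the targets, a slower rate holds.

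**Theorem 2.** *Under (A1) alone, for every $y\in\mathbb R^n$, with probability at least $1-\delta$,*
$$
\mathcal R\le C\left(\sqrt{\frac{n(d+\log(1/\delta))}{s}}+\frac{d+\log(1/\delta)}{s}\right).
$$
*Consequently, $\mathbb E\mathcal R\le C\sqrt{nd/s}$. The same holds for (4) if also $\|H_\theta\|_{\rm op}\le\lambda$.*

Both theorems are proved in Appendix A.

## 4 Lower Bounds

The next result uses commuting kernel matrices. For these, $\tilde g$ is the gradient of (4), so the lower bounds apply to both estimators and persist under the conservative field assumption.

**Theorem 3.** *Let $n/d$ be an even integer. There is a family $H_\theta$ which satisfies (A1), (A2) and $\|H_\theta\|_{\rm op}\le\lambda$ with $\lambda=7$, such that the following hold for both probe distributions.*

*(a) Let the $y_i$ be i.i.d. from any distribution with mean zero, variance $1/30$ and finite fourth moment. Then $\mathbb E\mathcal R\ge c'\sqrt{nd}/s$ for all $s\le c'n/d$, where $c'>0$ depends only on that distribution.*

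*(b) For every $s$, there is a fixed $y$ with $\|y\|_2^2\le n$ and $\mathbb E\mathcal R\ge10^{-4}\sqrt{nd/s}$.*

*(c) For Gaussian probes and a rotation of the family, the bound in (b) is also attained by independent, centred, two-valued $y_i$ with variances in $[1/60,1/20]$.*

The construction is given in Appendix B. By part (a), the worst-case expected loss has exact order $\sqrt{nd}/s$ for $s\lesssim\sqrt{nd}/\Lambda$, and for $s\lesssim nd/\Lambda^2$ when the noise is Gaussian. Parts (b) and (c) show that neither the noise nor the exclusion of two-valued noise can be dropped from Theorem 1. Table 1 summarises the consequences.

*Table 1: Worst-case number of probe vectors for a fixed loss, with $d$, $\lambda$, $\tau$ and the confidence level held constant. Lower bounds refer to expected loss.*

| Result | Estimator | Targets | Sufficient | Necessary |
|---|---|---|---|---|
| Lin et al. (2024a) | (1), if conservative | arbitrary | $e^{O(n)}$ | |
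| Saibaba and Ipsen (2025) | (4) | arbitrary | $O(n\log n)$ | |
| Theorems 2 and 3 | both | arbitrary | $O(n)$ | $\Omega(n)$ |
| Theorems 1 and 3 | both | any $f$, noise as in (A3) | $O(\sqrt n\log n)$ | $\Omega(\sqrt n)$ |
| Theorems 1 and 3 | both | any $f$, Gaussian noise | $O(\sqrt n)$ | $\Omega(\sqrt n)$ |

## 5 Conclusion

We showed that observation noise reduces the number of fixed probe vectors needed for warm starts from order $n$ to roughly $\sqrt n$, without a correct model or a conservative gradient field, and that this exponent is optimal. Like the theorem of Lin et al. (2024a), our results concern a global optimum under exact linear solves, rather than the iterates of a particular optimiser. The constants depend on $\lambda$, which can grow with $n$ for densely sampled inputs. Whether (7) holds for all noise satisfying (A3) remains open.

## Appendix A. Mathematical Derivations

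Unnumbered constants may change between lines. Besides classical inequalities, we use the following results.

**(F1)** (Rudelson and Vershynin, 2013; Zhou, 2019, Theorem 1.1.) Let $x$ have independent centred coordinates with sub-Gaussian norms at most $b$. With probability at least $1-2e^{-u}$,
$$
|x^{\mathsf T}Mx-\mathbb E\,x^{\mathsf T}Mx|\le Cb^2\big(\|M\|_F\sqrt u+\|M\|_{\rm op}u\big).
$$
If $M$ has zero diagonal and each coordinate of $x$ is independently set to zero with probability $1-p$, then $\|M\|_F$ may be replaced by $p\|M\|_F$.

**(F2)** Let $U,V$ be centred Gaussian vectors indexed by a finite set $T$, and let $\eta\ge0$. If $\mathbb E(U_\theta-U_{\theta'})^2\le\mathbb E(V_\theta-V_{\theta'})^2+\eta$ for all pairs, then for every $b\in\mathbb R^T$,
$$
\mathbb E\max_T(b+U)\le\mathbb E\max_T(b+V)+\sqrt{\eta\log|T|}.
$$
For $\eta=0$ this is the Sudakov–Fernique inequality with equal means (Vitale, 2000; Chatterjee, 2005a). The general case follows by adding independent $\mathcal N(0,\eta/2)$ variables to $V$.

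**(F3)** (Talagrand, 1995, Theorem 4.1.1.) If $w$ has independent coordinates, each confined to an interval of length $\rho$, and $\mathcal K$ is non-empty, closed and convex, then
$$
\mathbb P[w\in\mathcal K]\;\mathbb E\exp\big(\operatorname{dist}(w,\mathcal K)^2/(4\rho^2)\big)\le1 .
$$

We also record a standard chaining bound.

**Lemma 4.** *Let $Y$ be a process on $\Theta$ with continuous paths and*
$$
\mathbb P\big[|Y_\theta-Y_{\theta'}|>\|\theta-\theta'\|(a\sqrt u+bu)\big]\le2e^{-u}\qquad\text{for all }\theta,\theta'\text{ and }u>0.
$$
*Then $\sup_{\theta,\theta'}|Y_\theta-Y_{\theta'}|\le C(a\sqrt{d+u}+b(d+u))$ with probability at least $1-e^{-u}$. If $Y$ is centred, then $\mathbb E\sup_\theta(\pm Y_\theta)\le C(a\sqrt d+bd)$.*

*Proof.* Take $2^{-k}$-nets $T_k\subset\Theta$ with $|T_k|\le6^{kd}$ for $k\ge0$, and link every point of $T_k$ to a nearest point of $T_{k-1}$. Apply the hypothesis to these links with $u+4kd$ in place of $u$. The total failure probability is at most $2e^{-u}\sum_{k\ge1}(6e^{-4})^{kd}\le e^{-u}$. Summing along chains, whose $k$-th link has length at most $2^{1-k}$, gives the first claim. Integrating over $u$ gives the second. ∎

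### A.1 Reduction to a Perturbed Maximum

Since $\partial_vP_\theta=-\Omega_\theta(v)P_\theta$, assumption (A1) gives
$$
\|P_\theta-P_{\theta'}\|_{\rm op}\le\lambda^2\|\theta-\theta'\|. \tag{8}
$$
Let $A_\theta$ be the symmetric part of $\int_0^1\Omega_{\theta^*+t(\theta-\theta^*)}(\theta-\theta^*)\,dt$. For the estimator (4), let instead $A_\theta=\log H_\theta-\log H_{\theta^*}$ and $D(\theta,\theta')=\tilde{\mathcal L}_{\log}(\theta')-\tilde{\mathcal L}_{\log}(\theta)$. In both cases $D$ is antisymmetric, and with $X_\theta=-\mathcal E(A_\theta)$,
$$
D(\theta^*,\theta)=\mathcal L(\theta)-\mathcal L(\theta^*)+\tfrac12X_\theta. \tag{9}
$$

**Lemma 5.** *Under the assumptions of Theorem 2, $\|A_\theta-A_{\theta'}\|_{\rm op}\le C\|\theta-\theta'\|$. Under those of Theorem 1, also $\|A_\theta-A_{\theta'}\|_F\le C\|P_\theta-P_{\theta'}\|_F$.*

*Proof.* Suppose first that $H_\theta$ is smooth, and put $e=\theta-\theta^*$ and $\xi_t=\theta^*+te$. By (2), the derivative in direction $v$ of the integral defining $A_\theta$ is
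$$
\begin{aligned}
\int_0^1\Big(\Omega_{\xi_t}(v)+t\,(\partial_v\Omega)_{\xi_t}(e)\Big)dt
&=\int_0^1\Big(\frac{d}{dt}\big(t\,\Omega_{\xi_t}(v)\big)+t\,[\Omega_{\xi_t}(e),\Omega_{\xi_t}(v)]\Big)dt\\
&=\Omega_\theta(v)+\int_0^1t\,[\Omega_{\xi_t}(e),\Omega_{\xi_t}(v)]\,dt ,
\end{aligned}
$$
where $[\cdot,\cdot]$ is the commutator. We have $\|\Omega_{\xi_t}(e)\|_{\rm op}\le\lambda$. Integrating from $\theta'$ to $\theta$ therefore gives, in either the operator or the Frobenius norm,
$$
\|A_\theta-A_{\theta'}\|\le(1+\lambda)\max_{\xi\in\Theta}\|\Omega_\xi(\theta-\theta')\|.
$$
This inequality involves only first derivatives, so it extends to continuously differentiable families by mollification. Now apply (A1) and (A2), respectively.

For the estimator (4), use
$$
\log P_\theta-\log P_{\theta'}=\int_0^\infty(P_\theta+tI)^{-1}(P_\theta-P_{\theta'})(P_{\theta'}+tI)^{-1}dt .
$$
Since $P_\theta\succeq I/\lambda$ on $\Theta$, we obtain $\|A_\theta-A_{\theta'}\|\le\lambda\|P_\theta-P_{\theta'}\|$ in both norms, and (8) completes the proof. ∎

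The next bound keeps the true objective as an offset, in the spirit of Liang et al. (2015).

**Lemma 6.** *For every $\kappa\ge1$, we have $\mathcal R\le\frac2\kappa\big(\max_\Theta(\mathcal L+\kappa X)-\max_\Theta\mathcal L\big)$.*

*Proof.* Let $\Gamma=\mathcal L(\theta^*)-\mathcal L\ge0$ and $M=\max_\Theta(X-\Gamma)$. By (9), antisymmetry and (3),
$$
\mathcal R-\tfrac12X_{\tilde\theta^*}=D(\tilde\theta^*,\theta^*)\le\max_\theta D(\tilde\theta^*,\theta)\le\max_\theta D(\theta^*,\theta)\le\tfrac12M .
$$
Hence $\mathcal R\le M+(X_{\tilde\theta^*}-\mathcal R)\le2M$. Finally, $\kappa(X-\Gamma)\le\kappa X-\Gamma$. ∎

*Proof of Theorem 2.* Apply (F1) to the stacked probe vectors and the matrix $s^{-1}I_s\otimes(A_\theta-A_{\theta'})$. By Lemma 5, the process $X$ satisfies Lemma 4 with $a=C\sqrt{n/s}$ and $b=C/s$. Since $X_{\theta^*}=0$ and Lemma 6 gives $\mathcal R\le2\max_\Theta X$, the tail bound follows. The bound in expectation follows by integration and $d\le n$. ∎

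### A.2 Comparing Random Signs with a Gaussian Process

To handle non-Gaussian noise, we need a comparison which allows arbitrary offsets and unbounded coefficients. The following lemma is related to the Sudakov minoration for Bernoulli processes (Talagrand, 1993). Its proof uses Lindeberg replacement in a soft maximum, as in Chatterjee (2005b), with a covariance chosen so that no remainder terms arise.

**Lemma 7.** *Let $T$ be finite, let $x_\theta\in\mathbb R^k$ for $\theta\in T$, and let $r\in\{\pm1\}^k$ be uniform. There is a centred Gaussian vector $V$ with*
$$
\mathbb E(V_\theta-V_{\theta'})^2=2\sum_{i=1}^k\log\cosh(x_{\theta,i}-x_{\theta',i})
$$
*such that, for every $b\in\mathbb R^T$,*
$$
\mathbb E\max_T(b_\theta+V_\theta)\le\mathbb E\max_T(b_\theta+r^{\mathsf T}x_\theta)+\log|T| .
$$

*Proof.* With $\alpha_j=(j-\frac12)\pi$, the product formula for $\cosh$ gives
$$
\log\cosh(x-x')=\sum_{j\ge1}\log\Big(1+\frac{(x-x')^2}{\alpha_j^2}\Big)=\sum_{j\ge1}\int_0^\infty\big|e^{\mathrm itx}-e^{\mathrm itx'}\big|^2\,\frac{e^{-\alpha_jt}}{t}\,dt .
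$$
This is a squared distance in a Hilbert space. Hence there are independent centred Gaussian vectors $V^{(i)}$ with increment variances $2\log\cosh(x_{\theta,i}-x_{\theta',i})$, and we set $V=\sum_iV^{(i)}$.

Let $F(b)=\log\sum_\theta e^{b_\theta}$ and $\mu_\theta=e^{b_\theta-F(b)}$. For an integrable random vector $U$ with the same law as $-U$, averaging over the two signs gives
$$
\mathbb EF(b+U)-F(b)=\tfrac12\,\mathbb E\log\sum_{\theta,\theta'}\mu_\theta\mu_{\theta'}\cosh(U_\theta-U_{\theta'}).
$$
For $U=r_ix_{\cdot,i}$, the double sum is deterministic. For $U=V^{(i)}$, its expectation equals that deterministic value, because
$$
\mathbb E\cosh\big(V^{(i)}_\theta-V^{(i)}_{\theta'}\big)=\cosh(x_{\theta,i}-x_{\theta',i}).
$$
Jensen's inequality yields $\mathbb EF(b+V^{(i)})\le\mathbb EF(b+r_ix_{\cdot,i})$ for every $b$. Replace the summands one at a time, conditioning on the others, and use $\max\le F\le\max+\log|T|$. ∎

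### A.3 Observation Noise Absorbs Small Perturbations

Fix a deterministic $n^{-2}$-net $T\subset\Theta$ with $\log|T|\le\Lambda$. Let $W$ be an $n\times n$ matrix of independent standard Gaussians, independent of everything else, and put $G_\theta=\operatorname{tr}(WP_\theta)$. Then $\mathbb E(G_\theta-G_{\theta'})^2=\|P_\theta-P_{\theta'}\|_F^2$.

**Theorem 8.** *Under (A1) and (A3), there is $c_1>0$ such that, for $0<t\le c_1$,*
$$
\mathbb E\max_T(\mathcal L+tG)\le\mathbb E\max_T\mathcal L+C\big(t^2\sqrt{nd}+\Lambda\big).
$$
*For centred Gaussian noise, $\Lambda$ may be replaced by $t\Lambda$.*

The leading term is quadratic in $t$, whereas bounding $\max_T tG$ separately would give $t\sqrt{nd}$. The principle that noise prevents near-ties is familiar from smoothed analysis (Beier and Vöcking, 2006), and resampling part of the data is familiar from algorithmic stability (Bousquet and Elisseeff, 2002; Caponnetto and Rakhlin, 2006). We show that the noise in a fraction of order $t^2$ of the targets already dominates $tG$.

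*Proof.* We first extract random signs from the noise. For each $i$, draw three independent copies of $\epsilon_i$ and add $f_i$ to each. Let $\zeta_i=1$ if their three mutual distances lie in $[\tau,\rho]$, where $\rho=5\sqrt\lambda/\tau$, and let $\zeta_i=0$ otherwise. By (A3), the copies are $\tau$-separated with probability at least $\tau^2$. By Markov's inequality, some copy of $\epsilon_i$ exceeds $\rho/2$ in absolute value with probability at most $\tau^2/2$. Thus the $\zeta_i$ are independent with $\mathbb E\zeta_i\ge\tau^2/2$.

If $\zeta_i=1$, choose two of the three points uniformly at random, and let $m_i$ be their midpoint and $h_i$ half their distance. If $\zeta_i=0$, let $m_i$ be one of the three points chosen uniformly, and put $h_i=0$. For independent uniform signs $r_i$, the point $m_i+h_ir_i$ is uniform on the triple. We may therefore take
$$
y=m+h\circ r,\qquad \zeta_i\tau/2\le h_i\le\rho/2,\qquad\mathbb E\|m\|_2^2\le\mathbb E\|y\|_2^2\le4\lambda n,
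$$
where $\circ$ is the entrywise product.

Let $S$ contain each index independently with probability $p\in(0,1]$. Write $r_S$ for $r$ with the coordinates outside $S$ set to zero, and let $w=m+h\circ r_{S^c}$.

**Lemma 9.** *For a fixed matrix $\Delta$ with $\|\Delta\|_{\rm op}\le\lambda^2$, let*
$$
Q_\Delta=\sum_{i\in S}\zeta_i\log\cosh\big(\tfrac\tau2(\Delta w)_i\big).
$$
*There is $c_2>0$ such that $\mathbb P\big[Q_\Delta<c_2p\|\Delta\|_F^2\big]\le3\exp(-c_2p\|\Delta\|_F^2)$.*

*Proof of Lemma 9.* Let $\mathcal F$ be generated by $S$, the triples, and the $m_j$ with $\zeta_j=0$. Given $\mathcal F$, the $w_j$ are independent. If $\zeta_j=0$, then $w_j$ is constant. Otherwise it is uniform on the triple (for $j\notin S$) or on its three midpoints (for $j\in S$), so its three values have mutual distances in $[\tau/2,\rho]$. Put
$$
N=\sum_{i\in S}\sum_j\zeta_i\zeta_j\Delta_{ij}^2 .
$$

*Conditional mean.* Let $w'$ be a conditionally independent copy of $w$. The differences $w_j-w'_j$ are conditionally independent and symmetric, with mean absolute value at least $\zeta_j\tau/3$. The inequalities of Khintchine and Jensen give
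$$
\beta_i:=\mathbb E\big[|(\Delta(w-w'))_i|\,\big|\,\mathcal F\big]\ge c\Big(\sum_j\zeta_j\Delta_{ij}^2\Big)^{1/2}.
$$
Since $\log\cosh$ is even and convex, $\mathbb E[\log\cosh(\frac\tau2(\Delta w)_i)\mid\mathcal F]\ge\log\cosh(\tau\beta_i/4)$. The rows of $\Delta$ have norm at most $\lambda^2$, and $\log\cosh x$ is increasing for $x\ge 0$ and at least $cx^2$ on bounded intervals. Hence $\mathbb E[Q_\Delta\mid\mathcal F]\ge c_3N$ for some $c_3>0$.

*Conditional lower tail.* As a function of $w\in\mathbb R^n$, the quantity $Q_\Delta$ is convex. The inequality $\tanh^2x\le2\log\cosh x$ gives $\|\nabla Q_\Delta\|_2^2\le\lambda^4Q_\Delta$, so $\sqrt{Q_\Delta}$ is $\lambda^2$-Lipschitz. For the closed convex set $\mathcal K=\{Q_\Delta\le c_3N/4\}$, which contains zero, it follows that
$$
Q_\Delta\le c_3N/2+2\lambda^4\operatorname{dist}(w,\mathcal K)^2 .
$$
Thus $\mathbb E[\operatorname{dist}(w,\mathcal K)^2\mid\mathcal F]\ge c_3N/(4\lambda^4)$. By (F3) and Jensen's inequality,
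$$
\mathbb P[Q_\Delta\le c_3N/4\mid\mathcal F]\le e^{-cN}. \tag{10}
$$

*Size of $N$.* By the Chernoff bound, a sum of independent variables in $[0,\lambda^4]$ with mean $\mu$ falls below $\mu/2$ with probability at most $e^{-\mu/(8\lambda^4)}$. If the diagonal carries at least a fifth of $\|\Delta\|_F^2$, apply this to $\sum_i1_{i\in S}\zeta_i\Delta_{ii}^2\le N$.

Otherwise, averaging over all index sets produces a set $I$ with $\sum_{i\in I,j\notin I}\Delta_{ij}^2\ge\|\Delta\|_F^2/5$. Apply the bound first to $\sum_{j\notin I}\zeta_j\sum_{i\in I}\Delta_{ij}^2$. Then condition on $(\zeta_j)_{j\notin I}$ and apply it to $\sum_{i\in I}1_{i\in S}\zeta_i\sum_{j\notin I}\zeta_j\Delta_{ij}^2\le N$. In either case,
$$
\mathbb P\big[N<cp\|\Delta\|_F^2\big]\le2\exp(-cp\|\Delta\|_F^2).
$$
Together with (10), this proves the lemma. ∎

We return to Theorem 8 and choose $p=t^2/c_2$, which is at most one if $c_1$ is small. Let $\eta$ be the maximum of $(t^2\|\Delta\|_F^2-Q_\Delta)_+$ over $\Delta=P_\theta-P_{\theta'}$ with $\theta,\theta'\in T$. Only pairs with $t^2\|\Delta\|_F^2>u$ can cause $\eta>u$. Therefore (8) and Lemma 9 give
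$$
\mathbb P[\eta>u]\le3|T|^2e^{-u},\qquad\text{and hence}\qquad\mathbb E\eta\le C\Lambda. \tag{11}
$$

Given $m$ and $h$, we can write $\mathcal L(\theta)=\ell_\theta(r)$ for a multilinear polynomial $\ell_\theta=\ell_\theta(0)+a_\theta+q_\theta$, where
$$
a_\theta(x)=-\sum_ih_ix_i(P_\theta m)_i,\qquad q_\theta(x)=-\tfrac12\sum_{i\ne j}h_ih_jx_ix_j(P_\theta)_{ij}.
$$
Direct expansion yields
$$
\mathcal L(\theta)=\mathbb E_S\,\ell_\theta(r_{S^c})+p\,a_\theta(r)+(2p-p^2)\,q_\theta(r), \tag{12}
$$
$$
\mathcal L(\theta)=\ell_\theta(r_{S^c})-\sum_{i\in S}r_ih_i(P_\theta w)_i+q_\theta(r_S). \tag{13}
$$
We bound the increments of $a$ by Hoeffding's inequality and those of $q$ by (F1), using (8) and conditioning on $m,h$. Lemma 4 and $d\le n$ then give
$$
\mathbb E\max_Ta_\theta(r)+\mathbb E\max_Tq_\theta(r)\le C\sqrt{nd},\qquad\mathbb E\max_T\big(-q_\theta(r_S)\big)\le C\big(p\sqrt{nd}+d\big). \tag{14}
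$$

Conditionally on $(m,h,S,r_{S^c})$, both $w$ and $\eta$ are fixed, while the signs in $S$ remain uniform. Let $V$ be the Gaussian vector from Lemma 7 for $x_{\theta,i}=-h_i(P_\theta w)_i$, $i\in S$. Its increment variances are at least $Q_{P_\theta-P_{\theta'}}$. Writing $E=p\sqrt{nd}+\Lambda$, we obtain
$$
\begin{aligned}
\mathbb E\max_T(\mathcal L+tG)
&\le\mathbb E\max_T\big(\ell_\theta(r_{S^c})+tG_\theta\big)+CE&&\text{by (12), (14), Jensen}\\
&\le\mathbb E\max_T\big(\ell_\theta(r_{S^c})+V_\theta\big)+CE&&\text{by (F2), (11)}\\
&\le\mathbb E\max_T\Big(\ell_\theta(r_{S^c})-\sum_{i\in S}r_ih_i(P_\theta w)_i\Big)+CE&&\text{by Lemma 7}\\
&\le\mathbb E\max_T\mathcal L+CE&&\text{by (13), (14).}
\end{aligned}
$$
This is the first claim.

Now let the noise be centred Gaussian. By (A3), its variances lie in $[\tau^3,\lambda]$. For $p\le\frac12$ and an independent copy $\epsilon'$ of $\epsilon$, redefine $w=f+\sqrt{1-p}\,\epsilon$. The vector $w+\sqrt p\,\epsilon'$ has the law of $y$, and its log marginal likelihood equals $\mathcal L(\theta)-\sqrt p\,\epsilon'^{\mathsf T}P_\theta w+Y_\theta$, where
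$$
Y_\theta=\big(1-\sqrt{1-p}\big)f^{\mathsf T}P_\theta\epsilon+\tfrac p2\big(\epsilon^{\mathsf T}P_\theta\epsilon-\epsilon'^{\mathsf T}P_\theta\epsilon'\big).
$$
Gaussian tails, (F1) and Lemma 4 give $\mathbb E\max_T(-Y_\theta)\le Cp\sqrt{nd}$. Therefore
$$
\mathbb E\max_T\big(\mathcal L(\theta)-\sqrt p\,\epsilon'^{\mathsf T}P_\theta w\big)\le\mathbb E\max_T\mathcal L+Cp\sqrt{nd}. \tag{15}
$$

Given $f$ and $\epsilon$, the perturbation in (15) is Gaussian with increment variances at least $p\tau^3\|\Delta w\|_2^2$, where $\Delta=P_\theta-P_{\theta'}$. By Anderson's inequality, shifting a centred Gaussian vector cannot increase the probability of a centred ball, so the lower tail of $\|\Delta w\|_2$ is largest when $f=0$. Applying (F1) to $\epsilon^{\mathsf T}\Delta^2\epsilon$, with $\|\Delta^2\|_F\le\lambda^2\|\Delta\|_F$ and $\|\Delta^2\|_{\rm op}\le\lambda^4$, then gives $c_4>0$ such that
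$$
\mathbb P\big[\tau^3\|\Delta w\|_2^2<c_4\|\Delta\|_F^2\big]\le2\exp(-c_4\|\Delta\|_F^2).
$$
Take $p=t^2/c_4$, decreasing $c_1$ if necessary. As in (11), the variable $\eta=p\max_\Delta(c_4\|\Delta\|_F^2-\tau^3\|\Delta w\|_2^2)_+$ has mean at most $Cp\Lambda$. By (F2), replacing the perturbation in (15) with $tG$ costs at most $C\sqrt p\,\Lambda$. This proves the second claim. ∎

### A.4 The Loss at the Implied Optimum

It remains to compare the probe error with $G$.

**Lemma 10.** *Under the assumptions of Theorem 1, there is $C_1$ such that, for all $\kappa>0$,*
$$
\mathbb E\max_T(\mathcal L+\kappa X)\le\mathbb E\max_T\Big(\mathcal L+\frac{C_1\kappa}{\sqrt s}G\Big)+\frac{C\kappa\Lambda}{s}.
$$

*Proof.* Condition on $y$, which fixes $\mathcal L$ and the $A_\theta$. Let $\nu_j,\nu'_j$ be independent standard Gaussian vectors. For Gaussian probes, take $z_j=\nu_j$ and $B_\theta=-A_\theta$. For Rademacher probes, take $z_j=\operatorname{sign}(\nu_j)$ and let $B_\theta$ be $-\pi/2$ times the off-diagonal part of $A_\theta$. In both cases $B_\theta$ obeys the bounds of Lemma 5, and
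$$
X_\theta=\mathbb E\Big[\frac1s\sum_j\big(\nu_j^{\mathsf T}B_\theta\nu_j-\nu_j'^{\mathsf T}B_\theta\nu'_j\big)\,\Big|\,z\Big]=\mathbb E\Big[\frac2s\sum_j(\nu_j^+)^{\mathsf T}B_\theta\nu_j^-\,\Big|\,z\Big],
$$
where the $\nu_j^\pm=(\nu_j\pm\nu'_j)/\sqrt2$ are again independent standard Gaussian vectors. By Jensen's inequality, removing the conditional expectation can only increase the expected maximum.

Given the $\nu_j^-$, the resulting perturbation is Gaussian with increment variances $4\kappa^2s^{-2}\sum_j\|(B_\theta-B_{\theta'})\nu_j^-\|_2^2$. By Gaussian concentration, with probability at least $1-e^{-u}$,
$$
\sum_j\|(B_\theta-B_{\theta'})\nu_j^-\|_2^2\le2s\|B_\theta-B_{\theta'}\|_F^2+4u\|B_\theta-B_{\theta'}\|_{\rm op}^2 .
$$
By Lemma 5 and a union bound over $T^2$, all increment variances are at most $C_1^2\kappa^2s^{-1}\|P_\theta-P_{\theta'}\|_F^2+\eta$, for a random $\eta\ge0$ with $\mathbb E\eta\le C\kappa^2\Lambda/s^2$. Now apply (F2). ∎

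*Proof of Theorem 1.* By (A1) and Lemma 5, the function $\mathcal L+\kappa X$ has Lipschitz constant at most
$$
C\Big(\|y\|_2^2+n+\kappa\sqrt n\,\Big\|\frac1s\sum_jz_jz_j^{\mathsf T}-I\Big\|_F\Big),
$$
whose expectation is at most $C(n+\kappa n^{3/2}/\sqrt s)$. Restricting its maximum to $T$ thus loses at most $C(1/n+\kappa/\sqrt{ns})$ in expectation.

Put $c_0=\min(1,c_1/C_1)$. For $1\le\kappa\le c_0\sqrt s$, combine Lemma 6, Lemma 10 and Theorem 8 with $t=C_1\kappa/\sqrt s$. Since $\max_T\mathcal L\le\max_\Theta\mathcal L$, we obtain
$$
\mathbb E\mathcal R\le C\Big(\frac{\kappa\sqrt{nd}}s+\frac\Lambda\kappa\Big).
$$
The choice $\kappa=\max\big(1,(s\Lambda/\sqrt{nd})^{1/2}\big)$ gives (5), provided it is at most $c_0\sqrt s$. If it is not, then $s<c_0^{-2}$ or $\Lambda>c_0^2\sqrt{nd}$. In either case the bracket in (5) is at least $c_0\sqrt{nd/s}$, so (5) follows from Theorem 2. Markov's inequality then gives (6).

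For Gaussian noise and $c_0^{-2}\le s\le n$, take $\kappa=1$ and use the second claim of Theorem 8. The errors from the net and from Lemma 10 are at most $C\Lambda/\sqrt s$, which gives (7). For $s<c_0^{-2}$, the bound (7) again follows from Theorem 2. ∎

## Appendix B. Construction Details

*Proof of Theorem 3.* Let $k=n/d$, and let $J$ be the $k\times k$ matrix which swaps coordinates $2i-1$ and $2i$ for every $i$. Then $J^2=I$ and $\operatorname{tr}J=0$. For $\vartheta\in[-1,1]$, define
$$
P(\vartheta)=\exp\big((\vartheta^2-1)I+\vartheta J\big)=e^{\vartheta^2-1}\cosh(\vartheta)\,I+\phi(\vartheta)J,\qquad\phi(\vartheta)=e^{\vartheta^2-1}\sinh\vartheta .
$$
Let $\Theta=[-1,1]^d$ with norm $\frac12\|\cdot\|_\infty$, and let $P_\theta$ be block diagonal with blocks $P(\theta_1),\dots,P(\theta_d)$.

*Assumptions.* The eigenvalues of $H_\theta$ lie in $[e^{-1},e^{5/4}]$, so $H_\theta$ is a kernel matrix plus noise variance $1/4$. The blocks of $\Omega_\xi(v)$ are $-v_i(2\xi_iI+J)$. Hence $\|\Omega_\xi(v)\|_{\rm op}\le6\|v\|$ and $\|\Omega_\xi(v)\|_F^2\le5k\|v\|_2^2$. Since $\phi'\ge1/e$, we also have $\|P_\theta-P_{\theta'}\|_F^2\ge ke^{-2}\|\theta-\theta'\|_2^2$. Thus $\lambda=7$ suffices.

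All these matrices commute, so $\tilde g=\nabla\tilde{\mathcal L}_{\log}$. Both objectives are sums over blocks, and $\mathcal R$ is a sum of $d$ non-negative block losses.

*One block.* Restrict $y$, the $z_j$ and both objectives to one block, and put
$$
U=y^{\mathsf T}Jy,\qquad Z=\frac1s\sum_jz_j^{\mathsf T}Jz_j,\qquad t=\frac1{60}\sqrt{k/s}.
$$
Call the block *nearly tied* if $\|y\|_2^2\le k/15$ and $t\le U\le2t$. Suppose that this holds and that $Z\ge3t$. For $\vartheta\in(0,1]$, we have $\phi(\vartheta)\le\vartheta\sinh1<1.2\,\vartheta$, and so
$$
\tilde{\mathcal L}_{\log}(\vartheta)-\tilde{\mathcal L}_{\log}(-\vartheta)=\vartheta Z-\phi(\vartheta)U>0 .
$$
Every maximiser of the estimated objective is therefore non-negative.

On the other hand, $\mathcal L(-1)-\mathcal L(1)=\phi(1)U\ge t$. Moreover, $\|P''(\vartheta)\|_{\rm op}\le11e<30$ gives $\mathcal L''\ge k-15\|y\|_2^2\ge0$. By convexity, $\mathcal L(\vartheta)\le\mathcal L(-1)-t/2$ for all $\vartheta\ge0$. Hence the block loses at least $t/2$.

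The variable $Z$ is $2/s$ times a sum of $ks/2$ independent symmetric variables with variance one and fourth moment at most nine. Thus $\mathbb EZ^2=2k/s$ and $\mathbb EZ^4\le9(\mathbb EZ^2)^2$. The Paley–Zygmund inequality and symmetry give $\mathbb P[Z\ge3t]\ge\mathbb P[Z\ge\sqrt{k/s}]\ge1/72$. Since $Z$ is independent of $y$, identically distributed blocks satisfy
$$
\mathbb E\mathcal R\ge\frac{dt}{144}\,\mathbb P[\text{nearly tied}]=\frac{\sqrt{nd/s}}{8640}\,\mathbb P[\text{nearly tied}]. \tag{16}
$$

*Part (a).* Here $U=2\sum_iy_{2i-1}y_{2i}$ is a sum of $k/2$ i.i.d. centred variables with finite third moment, and it has standard deviation $\sqrt{2k}/30$. By the Berry–Esseen theorem, $\mathbb P[t\le U\le2t]\ge c''/\sqrt s-C'/\sqrt k$, with constants depending only on the distribution. By Chebyshev's inequality, $\mathbb P[\|y\|_2^2>k/15]\le C'/k$. For $s\le c'k$ with $c'$ small enough, a block is therefore nearly tied with probability at least $c''/(2\sqrt s)$, and (16) gives the claim.

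*Part (b).* Let every entry of $y$ equal $\sqrt{t/k}$. In each block, $U=\|y\|_2^2=t\le k/15$, so the block is nearly tied and (16) applies.

*Part (c).* Rotate $J$ into a diagonal matrix with equally many entries $1$ and $-1$. This preserves the assumptions on the family and, for Gaussian probes, the law of $Z$. Let $y_i=\pm(1/30+J_{ii}t/k)^{1/2}$ with independent uniform signs. Since $t/k\le1/60$, the variances lie in $[1/60,1/20]$. In each block, $\|y\|_2^2=k/30$ and $U=t$ for every choice of signs, so (16) applies again. ∎
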